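# Locating the Critical Missing Rate, up to Logarithms, for Gaussian Copulas with Client-wise MAR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, whole client blocks may be missing at random (MAR), leaving few complete records. We ask how large the missing rate $\rho$ of each client can be if the MAR mechanism is otherwise arbitrary. For Gaussian copulas whose correlation matrices have eigenvalues in $[\kappa,L]$, with $L$ fixed, the answer is $\kappa$ up to logarithmic factors.

With known margins, the worst-case fraction of Kullback–Leibler information that survives, taken over all dimensions, tends to one if and only if $\rho\log(e/\rho)=o(\kappa)$. If the bound $\rho$ holds conditionally on every data value, the condition becomes $\rho=o(\kappa)$, and the margins may have any positive continuous densities. Once $\rho>\kappa\log_2(4/\kappa)$, the surviving fraction can be exponentially small in the number $K$ of clients.

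Consequently, with known margins and $\rho\lesssim\kappa/\log(1/\kappa)$, a copula in $p$ variables can be learned from as many records as with complete data, up to a logarithmic term. For $\rho>\kappa\log_2(4/\kappa)$, the worst case requires $e^{\Omega(K)}$ records, even if the mechanism is known and no privacy is required. A factor of order $\log^2(1/\kappa)$ separates the two regimes.

## 1. INTRODUCTION

In vertical federated learning (VFL), several clients record different variables on the same subjects. A client often has no record of a given subject, so complete cases become rare as clients are added. In the enterprise data of Tang, Feng, Li and Wang (2025), only 184 of 71,827 records are complete. Those authors fit a Gaussian copula to the incomplete records and use it to generate private synthetic data.

Their MAR utility bounds (Theorems 6 and 7) assume nothing about complete cases. They involve the client missing rates, a lower bound $\varpi$ on the probability that two clients are observed together, and a lower bound $\kappa$ on the eigenvalues of the correlation matrix. The bound for their iterated algorithm, IEVCDS, also involves contraction coefficients, which the statement only places in $(0,1)$. This raises a question that comes before any algorithm: *for which missing rates and which $\kappa$ do MAR data retain the information about the copula?*

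Existing results fall into three groups. The first assumes missingness completely at random (MCAR). Pairwise overlap then suffices for covariance estimation from polynomially many records (Lounici, 2014; Cai and Zhang, 2016). Long, Wu and Xia (2026) develop VFL regression on this basis, without complete cases.

The second group allows non-monotone MAR under a positivity condition. For example, Zou, Hu, Kremling and Näf (2026) obtain complete-data rates for density estimation, up to a logarithm. If a record is complete with conditional probability at least $\delta$ at every data value, then at least a fraction $\delta$ of the information survives. In VFL this bound is weak, because $K$ independently missing clients give $\delta=(1-\rho)^K$.

The third group allows missingness not at random. Bhattacharyya, Daskalakis, Gouleakis and Wang (2025) learn a well-conditioned Gaussian from polynomially many records under known self-censoring, assuming only pairwise overlap. Contamination models are studied by Verchand, Pensia, Haque and Kuditipudi (2026) and in arXiv:2612.36050. The latter proves exponential lower bounds for mean estimation. Those bounds use a nonignorable component, which MAR excludes.

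We show that under arbitrary MAR the answer depends on how $\rho$ compares with $\kappa$. Theorems 1 and 2 give dimension-free bounds on the information lost, and determine up to constants the missing rate at which the loss becomes appreciable. Theorem 3 shows that, for known margins, the information can collapse at a rate larger by a factor of order $\log^2(1/\kappa)$. Theorem 4 shows that a pointwise bound on the missing rates still permits an exponential loss in $1/\kappa$. Theorem 5 gives the resulting sample sizes for known margins.

Several ingredients are borrowed. The information we study is a global version of the fraction of observed information of Dempster, Laird and Rubin (1977). Lemma 1 adapts the change-of-variables proofs of Gaussian entropy inequalities (Talagrand, 1996; Cordero-Erausquin, 2002). Separating each margin into a linear part and a remainder follows Klaassen and Wellner (1997). Our lower bounds use the exponential density of random subset sums (Lueker, 1998). They also use the fact that a MAR mechanism need not inspect the variables one at a time (Robins and Gill, 1997; Gill, van der Laan and Robins, 1997).

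## 2. METHODOLOGY

### 2.1 Problem Setup and Notation

There are $K\ge2$ clients. Client $k$ holds $p_k\ge1$ variables, $p=\sum_kp_k$, and client 1 is the server. A record $X\in\mathbb R^p$ follows a Gaussian copula:
$$X_j=F_j^{-1}(\Phi(Z_j)),\qquad Z\sim\mathcal N(0,\Omega).$$
Each $F_j$ has a positive continuous density on $\mathbb R$. The matrix $\Omega$ belongs to the set $\mathcal C$ of correlation matrices with eigenvalues in $[\kappa,L]$, where $0<\kappa\le1/4$ and $L\ge2$.

Let $R\subseteq\{1,\dots,K\}$ be the set of observed clients. A *MAR mechanism* (Rubin, 1976) satisfies
$$\mathbb P(R=r\mid X=x)=e_r(x_r)\qquad\text{for all }r\text{ and }x.$$
If $X\sim P$, we write $P^e$ for the law of $(R,X_R)$. Its density is $e_r(x_r)$ times the marginal density of $X_r$, so likelihood ratios do not involve $e$.

**Definition 1.** Let $0<\rho<1$. A mechanism has *missing rate at most $\rho$ under $P$* if $\mathbb P(k\notin R)\le\rho$ for every $k$. It has *uniform missing rate at most $\rho$* if $\mathbb P(k\notin R\mid X=x)\le\rho$ for every $k$ and $x$.

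Either condition gives pairwise overlap $\varpi\ge1-2\rho$. The server is always observed in our counterexamples, but our positive results do not need this.

For two copula laws with $0<\mathrm{KL}(P\|Q)<\infty$, the *retained fraction* is
$$\iota(P,Q,e)=\frac{\mathrm{KL}(P^e\|Q^e)}{\mathrm{KL}(P\|Q)}\in[0,1].$$
We consider two worst cases. Both are infima over all $K$, all block sizes and all correlation matrices in $\mathcal C$.

- For $\iota_{\rm av}(\rho,\kappa)$, the laws share their margins, and $e$ has missing rate at most $\rho$ under $P$.
- For $\iota_{\rm un}(\rho,\kappa)$, the margins may differ, and $e$ has uniform missing rate at most $\rho$.

Throughout, $\xi\sim\mathcal N(0,1)$, $\gamma_n=\mathcal N(0,I_n)$ and $\psi(t)=t-1-\log t$. We put
$$h(\rho)=\mathbb E\big[\xi^2\mathbb 1\{|\xi|>\Phi^{-1}(1-\rho/2)\}\big]\asymp\rho\log(e/\rho).$$
This is the largest value of $\mathbb E[\xi^2\mathbb 1_A]$ over events of probability at most $\rho$. Constants $c,C>0$ are absolute unless stated otherwise.

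### 2.2 Preliminary

Coordinatewise increasing transformations preserve MAR, missing rates and divergences. We may therefore take $Q=\mathcal N(0,\Omega)$, and we write $\Theta=\Omega^{-1}$. Under $P$ we then have $X_j=g_j(Z_j)$ with $Z\sim\mathcal N(0,\Omega_P)$, where each $g_j$ has a positive continuous derivative. For a positive diagonal matrix $B=\mathrm{diag}(b_j)$, define
$$T_j=g_j'(Z_j)/b_j,\qquad U=\Theta X-B^{-1}\Omega_P^{-1}Z.\tag{2.1}$$

We build mechanisms from smaller pieces. A *rule* on $\mathbb R^n$ outputs a random revealed set $r$ and a label from a finite set. The probability of each output, given $x$, must depend only on $x_r$. Three facts follow from this definition.

- **(R1)** Nonnegative functions $e_r(x_r)$ with $\sum_re_r(x_r)\le1$ for all $x$ define a rule. It outputs $(r,\text{success})$ with probability $e_r(x_r)$. Otherwise it *fails* and reveals everything.
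- **(R2)** Rules may be applied successively to the unrevealed coordinates, each chosen according to what has been revealed. The result is a rule, since the probability of a history is a product of functions of revealed coordinates. Discarding the labels gives a MAR mechanism.
- **(R3)** Under $\gamma_n$, given the output and the revealed values, the unrevealed coordinates are independent standard normals.

### 2.3 The Alternating Halving Mechanism

Take two groups $a,b$ of $n$ variables each, and let $z_a,z_b$ be the group sums divided by $\sqrt n$. Put $\lambda=2\kappa$. Under the centered Gaussian law $P_\pm$,
$$\mathrm{Cov}(z_a,z_b)=\lambda\begin{pmatrix}1&\pm1/2\\ \pm1/2&1\end{pmatrix},\tag{2.2}$$
and the projection orthogonal to the two sums is an independent standard normal vector. All variables have the same variance, so a common rescaling turns the covariance into a correlation matrix.

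If one group is fully observed, the log-likelihood ratio of $P_+$ to $P_-$ is proportional to the product of the two *observed* sums. A mechanism can therefore hide the sign by keeping one observed sum near zero. Lemma 3 below provides a rule that reveals about half of a group with an exponentially small sum. The rule rarely fails when the sum of the whole group is small.

> **Algorithm 1 (alternating halving, depth $J$).**
> 1. For $i=1,\dots,J$, apply the rule of Lemma 3 to the unrevealed coordinates of group $a$, and then to those of group $b$.
> 2. Stop at the first failure. The group that failed is now fully revealed.
> 3. If nothing fails, reveal the rest of group $a$ and stop.

A failure at stage $i$ has probability $O(2^i\kappa)$, and it leaves a fraction $O(2^{-i})$ of the other group hidden. Each stage thus adds $O(\kappa)$ to the missing rate, and about $\log_2(1/\kappa)$ stages are needed.

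## 3. Theoretical Justification

We first state three lemmas, and then the bounds on the retained fraction. All proofs are in the Appendix.

### 3.1 Preliminary Results

**Lemma 1.** *Suppose $\mathrm{KL}(P\|Q)<\infty$. For every MAR mechanism and every $B$ in (2.1),*
$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P^e\|Q^e)\le\sum_{j=1}^p\mathbb E_P\Big[\mathbb 1\{X_j\text{ is missing}\}\Big\{\psi(T_j)+\frac L2U_j^2\Big\}\Big].$$

Lemma 1 charges the lost information to single variables. This is why complete cases play no role below.

**Lemma 2.** *There are $c_0,c_1\in(0,1)$ with the following property. For all large $m$ and all $|\sigma|\le\sqrt m$, there is a rule on $\mathbb R^m$, measurable in $\sigma$, that succeeds with probability at least $c_0$ under $\gamma_m$. On success, $|\sigma+\sum_{j\in r}x_j|\le e^{-c_1m}$. On failure, everything is revealed.*

**Lemma 3 (Halving rule).** *For each $\delta\in(0,1/8)$ there is $c(\delta)>0$ such that, for all large $n$, some rule on $\mathbb R^n$ reveals everything on failure and satisfies:*

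1. *on success, $|r|\le(1/2+2\delta)n$ and $|\sum_{j\in r}x_j|\le e^{-c(\delta)n}$;*
2. *$\mathbb P(\text{success},\,j\notin r\mid x)\le1/2$ for every $x$ and $j$;*
3. *$\mathbb P(\text{failure}\mid x)\le(\sum_jx_j)^2/(2n)+\Delta(x)$, where $\Delta\ge0$ and $\mathbb E_{\gamma_n}\Delta\le\delta$.*

The difficulty in Lemmas 2 and 3 is that the probabilities $e_r(x_r)$ must sum to at most one at *every* $x$. This includes vectors with far too many small subset sums. We arrange that the revealed subset itself certifies that $x$ is not of this kind.

### 3.2 Information Guarantee and Information Collapse

**Theorem 1 (Common margins).** *For all $0<\rho<1$,*
$$1-\frac{2L\,h(\rho)}\kappa\le\iota_{\rm av}(\rho,\kappa)\le\frac\kappa{\kappa+h(\rho)}.$$
*The upper bound already holds for mechanisms that depend only on the server's data.*

**Theorem 2 (Arbitrary margins).** *For all $0<\rho<1$,*
$$1-\frac{30L^3\rho}\kappa\le\iota_{\rm un}(\rho,\kappa)\le\frac\kappa{\kappa+\rho}.$$
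*The upper bound already holds under MCAR with normal margins.*

For fixed $L$, these theorems identify exactly when MAR missingness is asymptotically harmless. We have $\iota_{\rm av}\to1$ if and only if $\rho\log(e/\rho)=o(\kappa)$, and $\iota_{\rm un}\to1$ if and only if $\rho=o(\kappa)$. The extra logarithm arises because a mechanism can hide each client precisely when its variables are most informative.

**Remark 1.** Theorem 2 needs the uniform rate. If the margins may differ and only the average rate is bounded, the worst retained fraction is zero for every $\rho>0$, already with two variables. The reason is that a mechanism can hide the far tail of a margin. Appendix A.3 gives the example.

**Theorem 3 (Collapse).** *Let $\kappa\log_2(4/\kappa)<\rho<1$. There are $c,K_0>0$, depending on $(\rho,\kappa)$, such that the following holds for $K\ge K_0$ and all block sizes. There are laws $P_\pm$ with standard normal margins and correlation matrices in $\mathcal C$, and one MAR mechanism with missing rate at most $\rho$ under both, such that*
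$$\mathrm{KL}(P_+\|P_-)=\frac23,\qquad\mathrm{KL}(P_+^e\|P_-^e)\le e^{-cK}.$$

For example, when $\kappa=10^{-3}$, a missing rate of $1.2\%$ is enough. Every pair of clients is then observed together for at least $97.6\%$ of subjects.

Define the critical rate $\rho_c(\kappa)=\sup\{\rho:\iota_{\rm av}(\rho,\kappa)>0\}$. Theorems 1 and 3 give, with $c_L>0$ depending only on $L$,
$$\frac{c_L\,\kappa}{\log(1/\kappa)}\le\rho_c(\kappa)\le\kappa\log_2\frac4\kappa.$$

One might suspect that a severe loss requires observation probabilities close to zero somewhere. The next result shows that it does not.

**Theorem 4 (Uniform rates).** *Let $0<\rho<1$ and $K\ge K_0(\rho,\kappa)$. For the same laws $P_\pm$, there is a MAR mechanism with uniform missing rate at most $\rho$ such that*
$$\mathrm{KL}(P_+^e\|P_-^e)\le3\exp\Big\{-\frac{\rho}{8\kappa\log_2(8/\rho)}\Big\}.$$

## 4. Application to Estimation and Data Synthesis

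Suppose the margins are known, and $N$ independent records are drawn from $P^e$. Let $N^*(\alpha)$ be the least $N$ for which some estimator $\widehat P$ satisfies $\mathrm{KL}(P\|\widehat P)\le\alpha$ with probability at least $2/3$. This must hold for every $\Omega\in\mathcal C$ and every MAR mechanism with missing rate at most $\rho$ under $P$. The estimator is not told the mechanism.

**Theorem 5.** *Let $0<\rho<1/2$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is an absolute constant.*

1. *If $h(\rho)\le\kappa/(4L)$, then, with absolute constants,*
$$c\,p^2/\alpha\le N^*(\alpha)\le Cp^2\{1/\alpha+\log(pL/\kappa)\}.$$
2. *If $\rho>\kappa\log_2(4/\kappa)$ and $K\ge K_0$, then, with $c,C,K_0$ depending on $(\rho,\kappa,L)$,*
$$e^{cK}\le N^*(\alpha)\le e^{CK}p^2(1/\alpha+\log p).$$
3. *If only mechanisms with uniform missing rate at most $\rho$ are allowed, and $K\ge K_0(\rho,\kappa)$, then*
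$$N^*(\alpha)\ge\frac2{27}\exp\Big\{\frac\rho{8\kappa\log_2(8/\rho)}\Big\}.$$

*The lower bounds remain true if the mechanism is known.*

Part 1 gives the complete-data sample size whenever $\alpha\le1/\log(pL/\kappa)$, even if no record is complete. In part 2, $\log N^*(\alpha)\asymp K$ whenever $\log(p/\alpha)=O(K)$.

The lower bounds apply to randomized estimators, and hence to any density fitted to private synthetic data. They also persist when the margins are unknown. So in the regime of part 2, a uniform guarantee for learning $P$, by IEVCDS or any other method, needs a sample size exponential in $K$. In a bound of the form of Theorem 7 of Tang et al. (2025), that factor would have to lie in the constants or the contraction coefficients. Under the same pairwise overlap, both MCAR and known self-censoring need only polynomially many records.

## 5. Conclusion

Under unrestricted MAR, the missing rate that a Gaussian copula tolerates is the lower eigenvalue bound $\kappa$, up to logarithms. This holds for known margins and a bounded largest eigenvalue. Below that scale almost no information is lost, in any dimension. Above it, the loss can be exponential in the number of clients.

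Three limitations should be noted. First, the onset of information loss is determined up to constants, but the point of collapse is determined only up to a factor $\log^2(1/\kappa)$. Second, Algorithm 1 is a worst-case construction, and we have not located the collapse for mechanisms that inspect clients one at a time. Third, the upper bounds in Theorem 5 assume known margins and use a centralized, non-private search over a net. For unknown margins, our positive result is the information inequality of Theorem 2.

## Appendix

We use the following standard diagonalization. For positive definite $S$ and $\Omega$, there is a basis $(w_i)$ with $w_i^\top\Omega w_l=\delta_{il}$ and $w_i^\top Sw_l=t_i\delta_{il}$. Then $\Omega^{-1}=\sum_iw_iw_i^\top$, $S^{-1}=\sum_iw_iw_i^\top/t_i$, and
$$\mathrm{KL}\{\mathcal N(0,S)\|\mathcal N(0,\Omega)\}=\frac12\sum_i\psi(t_i),\qquad\psi(t)\ge\frac{(t-1)^2}{2\max(t,1)}.\tag{A.0}$$

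### A.1 Proof of Lemma 1

Finiteness of $\mathrm{KL}(P\|Q)$ gives $\mathbb EX_j^2<\infty$. Hence $\mathbb Eg_j'(Z_j)=\mathbb E[Z_jg_j(Z_j)]<\infty$, and then $\mathbb E|\log g_j'(Z_j)|<\infty$. These facts justify the calculations below.

Fix a set $M$ of variables and condition on the others. Put
$$G=B^{-1}\Omega_P^{-1}Z,\qquad\Gamma=\{(B\Omega_PB)^{-1}\}_{MM},\qquad\Sigma_M=(\Theta_{MM})^{-1}.$$
Conditionally, $G_M\sim\mathcal N(0,\Gamma)$. Since $\Theta X=G+U$, the log-ratio of the two conditional densities of $X_M$ is
$$\frac12\log\det(\Sigma_M\Gamma)-\sum_{j\in M}\log T_j-\frac12G_M^\top\Gamma^{-1}G_M+\frac12(G+U)_M^\top\Sigma_M(G+U)_M.$$

The Jacobian of $U_M$ with respect to $(BZ)_M$ is $\Theta_{MM}\mathrm{diag}(T_M)-\Gamma$. Gaussian integration by parts therefore gives, conditionally,
$$\mathbb E[G_M^\top\Sigma_MU_M]=\sum_{j\in M}\mathbb ET_j-\mathrm{tr}(\Sigma_M\Gamma).$$
So the conditional divergence equals
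$$\mathbb E\Big[\sum_{j\in M}\psi(T_j)+\frac12U_M^\top\Sigma_MU_M\;\Big|\;X_{M^c}\Big]-\frac12\big\{\mathrm{tr}(\Sigma_M\Gamma)-|M|-\log\det(\Sigma_M\Gamma)\big\}.\tag{A.1}$$
The expression in braces is nonnegative, and $\Sigma_M\preceq\Omega_{MM}\preceq LI$.

Under MAR, the law of $X$ given $(R,X_R)$ is its ordinary conditional law given $X_R$. By the chain rule, the lost information is the expectation of (A.1) with $M$ the set of missing variables. This proves the lemma. ∎

### A.2 Proof of Theorem 1 and the Upper Bound in Theorem 2

*Lower bound.* Use Lemma 1 with every $g_j$ the identity and $B=I$. Then $T_j=1$, and $U=(\Theta-\Omega_P^{-1})Z$ is centered Gaussian. The loss is thus at most $\frac L2h(\rho)\,\mathbb E|U|^2$.

Diagonalize with $S=\Omega_P$. Both matrices dominate $\kappa I$, so $|w_i|^2\le\min(1,t_i)/\kappa$. By (A.0),
$$\mathbb E|U|^2=\sum_i\frac{(t_i-1)^2}{t_i}|w_i|^2\le\frac2\kappa\sum_i\psi(t_i)=\frac4\kappa\mathrm{KL}(P\|Q).$$

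*Upper bounds.* Let $v_1,\dots,v_{md}$ be the vectors of $m$ independent uniformly random orthonormal bases of $\mathbb R^d$. Let $V$ have rows $v_j^\top/\sqrt m$, so that $V^\top V=I_d$.

Fix $\lambda\in(\kappa,1)$. The server holds $W\sim\gamma_d$. Each of $md$ further clients holds one coordinate of $Y$, where
$$Y\mid W\sim\mathcal N(\pm\beta\mu,\Sigma),\qquad\mu=VW,\qquad\Sigma=I-(1-\lambda)VV^\top.$$
The two signs define $P$ and $Q$. For small $\beta$ and large $m$, a common rescaling of $Y$ puts both covariance matrices in $\mathcal C$.

Let the missing set $M$ be chosen using only $W$ and independent randomness. The formula for a Gaussian mean shift and the Schur complement identity give
$$\iota=\frac\lambda d\,\mathbb E\min_{\mathrm{supp}(z)\subseteq M}(\mu-z)^\top\Sigma^{-1}(\mu-z).$$

For Theorem 1, take $M=\{j:|v_j^\top W|>\tau|W|\}$, with $\tau$ chosen to make each missing rate $\rho$. Put $h_*=d\,\mathbb E[v_{11}^2\mathbb 1\{|v_{11}|>\tau\}]$, where $v_{11}$ is the first coordinate of $v_1$. Then $h_*\to h(\rho)$ as $d\to\infty$. For Theorem 2, take $d=1$, delete each coordinate independently with probability $\rho$, and put $h_*=\rho$.

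Let $z_0$ agree with $\mu$ on $M$ and vanish elsewhere. In both cases, the law of large numbers gives $V^\top z_0\to h_*W$ in $L^2$ as $m\to\infty$. Also $|z_0|^2=\mu^\top z_0=W^\top V^\top z_0$. Taking $z=sz_0$, and choosing a suitable realization of the bases, we obtain in the limit
$$\iota\le\lambda\min_s\big\{1-2sh_*+s^2h_*+(\lambda^{-1}-1)(1-sh_*)^2\big\}=\frac{\lambda(1-h_*)}{\lambda+(1-\lambda)h_*}\le\frac\lambda{\lambda+h_*}.$$
Finally let $\lambda\downarrow\kappa$ and, for Theorem 1, $d\to\infty$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Put $d_j=\mathbb Eg_j'(Z_j)$, $D=\mathrm{diag}(d_j)$, $S=D\Omega_PD$ and $W=X-DZ$. Integration by parts gives $\mathbb E[WZ^\top]=0$. A change of variables then shows that $\mathrm{KL}(P\|Q)=\mathcal K_1+\mathcal K_2+\mathcal K_3$, where
$$\mathcal K_1=\mathrm{KL}\{\mathcal N(0,S)\|\mathcal N(0,\Omega)\},\quad\mathcal K_2=\frac12\mathbb E[W^\top\Theta W],\quad\mathcal K_3=\sum_j\mathbb E\psi\{g_j'(Z_j)/d_j\}.$$
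All three terms are nonnegative.

We apply Lemma 1 with $b_j=\max(d_j,1/2)$. Put $A=DB^{-1}$ and $\mathcal J=\{j:d_j<1/2\}$, and diagonalize $S$ against $\Omega$.

*The size of $\mathcal J$.* We have $\Omega-S\preceq H$, where $H=\sum_i(1-t_i)_+\Omega w_iw_i^\top\Omega$. By (A.0),
$$\|H\|_F^2\le L^2\sum_i(1-t_i)_+^2\le4L^2\mathcal K_1.$$
For $j\in\mathcal J$ we have $H_{jj}\ge1-d_j^2\ge3/4$. Hence $|\mathcal J|\le8L^2\mathcal K_1$.

*The derivative terms.* We have $\mathbb E\psi(T_j)=\mathbb E\psi\{g_j'(Z_j)/d_j\}+\psi(A_{jj})$. The last term is zero off $\mathcal J$, and at most $\log(1/d_j)$ on $\mathcal J$. Marginalizing to $\mathcal J$ and using Hadamard's inequality gives
$$\mathcal K_1\ge-\frac{|\mathcal J|}2\Big(1+\log\frac1\kappa\Big)+\sum_{j\in\mathcal J}\log\frac1{d_j}.$$
Therefore $\sum_j\mathbb E\psi(T_j)\le\mathcal K_3+(1+4L^2/\kappa)\mathcal K_1$.

*The term $U$.* Write $U=\Theta W+(\Theta-AS^{-1})DZ$. The two parts are orthogonal in $L^2$, so
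$$\mathbb E|U|^2\le\frac{2\mathcal K_2}\kappa+\sum_it_i\,|w_i-Aw_i/t_i|^2.$$
We have $|w_i|^2\le1/\kappa$. Since $S=A(B\Omega_PB)A\succeq(\kappa/4)A^2$, we also have $|Aw_i|^2\le4t_i/\kappa$.

- If $t_i<1/2$, the $i$th summand is at most $9/\kappa\le47\psi(t_i)/\kappa$.
- If $t_i\ge1/2$, it is at most $2(t_i-1)^2|w_i|^2/t_i+4|(I-A)w_i|^2$. The first of these terms is at most $8\psi(t_i)/\kappa$.

Moreover, $\sum_i|(I-A)w_i|^2\le\sum_{j\in\mathcal J}\Theta_{jj}\le|\mathcal J|/\kappa$. Thus
$$\mathbb E|U|^2\le\frac{2\mathcal K_2+(94+32L^2)\mathcal K_1}\kappa.$$

Under a uniform missing rate, Lemma 1 bounds the loss by
$$\rho\Big\{\sum_j\mathbb E\psi(T_j)+\frac L2\mathbb E|U|^2\Big\}\le\frac{30L^3\rho}\kappa(\mathcal K_1+\mathcal K_2+\mathcal K_3).\qquad∎$$

*Proof of Remark 1.* Take two variables, with latent correlation $1/2$ under both laws. Let $X_2$ be missing exactly when $X_1>t$, where $t=\Phi^{-1}(1-\rho)$. Let $g_1$ be the identity and
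$$g_2(z)=z+\omega^{-1}\chi(z-u)\sin(\omega z),$$
where $0\le\chi\le1/2$ is a nonzero smooth function supported on $[0,1]$.

With $B=I$, the expression in braces in (A.1) vanishes, and $U\to0$ uniformly as $\omega\to\infty$. Hence
$$\mathrm{KL}(P\|Q)=\mathbb E\psi(T_2)+o(1),\qquad\mathrm{KL}(P^e\|Q^e)=\mathbb E[\mathbb 1\{Z_1\le t\}\psi(T_2)]+o(1).$$
For fixed $u$, the first quantity stays away from zero. So $\limsup_\omega\iota\le\mathbb P(Z_1\le t\mid Z_2=u)$, which tends to zero as $u\to\infty$. ∎

### A.4 Proofs of Lemmas 2 and 3

Write $S_r=\sum_{j\in r}x_j$. Probabilities over $r$ refer to a uniformly random subset.

*Proof of Lemma 2.* Put $\varepsilon=e^{-c_1m}$ and
$$I_r(x)=\int_{-1/\varepsilon}^{1/\varepsilon}\prod_{j\in r}|\cos(tx_j/2)|\,dt.$$
Esseen's (1966) inequality states that a random variable with characteristic function $f$ lies in any given interval of length $2\varepsilon$ with probability at most $C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|f|$. Hence, for every $x$,
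$$\mathbb P_r(|\sigma+S_r|\le\varepsilon)\le C\varepsilon I_{[m]}(x).\tag{A.2}$$

Let $F=\{1,\dots,\lfloor m/2\rfloor\}$. Since $\mathbb E\cos^2(t\xi/2)=(1+e^{-t^2/2})/2$, we have $\mathbb E|\cos(t\xi/2)|\le1-c\min(t^2,1)$. Averaging over $r$ and $x\sim\gamma_m$, and taking $c_1$ small, gives
$$\mathbb EI_{r\cap F}\le\int_{-1/\varepsilon}^{1/\varepsilon}e^{-cm\min(t^2,1)}\,dt\le C_1/\sqrt m.$$

Call $r$ *admissible* if $I_{r\cap F}(x)\le4C_1/\sqrt m$ and $|\sigma+S_r|\le\varepsilon$. This property depends only on $x_r$. If any set is admissible, then $I_{[m]}(x)\le4C_1/\sqrt m$. So by (A.2), for every $x$, at most a fraction $C_2\varepsilon/\sqrt m$ of all sets are admissible. By (R1), we may take
$$e_r(x_r)=2^{-m}\frac{\sqrt m}{C_2\varepsilon}\,\mathbb 1\{r\text{ is admissible}\}.$$

By the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$ over $(r,x_F)$:
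$$I_{r\cap F}\le4C_1/\sqrt m,\qquad|S_{r\cap F}|\le2\sqrt m,\qquad|r\setminus F|\ge m/8.$$
Given such $(r,x_F)$, the sum $S_{r\setminus F}$ is centered normal with variance in $[m/8,m]$. It makes $r$ admissible with probability at least $c\varepsilon/\sqrt m$. The success probability is therefore bounded below by an absolute constant. ∎

*Proof of Lemma 3.* Choose the constants in the following order:

- an integer $I$ with $(1-c_0)^I\le\delta/4$;
- an integer $A\ge8I/\delta$;
- a number $\eta>0$ with $4A^I\eta^2\le\delta$.

Put $\zeta=\delta/8$ and $\theta=(1-2\zeta)/\mathbb P(|\xi|\le2\eta)$.

*Coarse step.* Define
$$f(x_r)=\theta\,\mathbb 1\Big\{|S_r|\le\eta\sqrt n,\ \ \max_{j\in r}|x_j|\le n^{1/8},\ \ \sum_{j\in r}x_j^2\ge(1-\zeta)n/2\Big\}.$$
We claim that, for large $n$,
$$\sup_x\mathbb E_rf(x_r)\le1.\tag{A.3}$$
Replacing by zero every coordinate with $|x_j|>n^{1/8}$ cannot decrease $f$, so assume there are none.

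If $|x|^2<(1-2\zeta)n$, then $\sum_{j\in r}x_j^2$ has mean below $(1-2\zeta)n/2$ and variance at most $n^{5/4}$. Chebyshev's inequality gives $\mathbb E_rf=o(1)$ uniformly.

Otherwise, the Berry–Esseen theorem approximates $S_r$ by $\mathcal N(\frac12\sum_jx_j,\frac14|x|^2)$ with error $O(n^{-3/8})$. Hence
$$\mathbb E_rf\le\theta\,\mathbb P\big(|\xi|\le2\eta/\sqrt{1-2\zeta}\big)+o(1)\le\sqrt{1-2\zeta}+o(1).$$
This proves (A.3). The coarse step is the rule (R1) with $e_r=2^{-n}f(x_r)\mathbb 1\{|r|\le(1/2+\delta)n\}$.

Call $x$ *typical* if $\max_j|x_j|\le n^{1/8}$ and $\big||x|^2/n-1\big|\le n^{-1/4}$. Typical vectors have $\gamma_n$-probability tending to one. Put $s=\sum_jx_j/\sqrt n$. Uniformly over typical $x$, the same two estimates show that the coarse step succeeds with probability
$$\theta\,\mathbb P(|\xi+s|\le2\eta)+o(1)\ge(1-2\zeta)e^{-s^2/2}-o(1).$$
The inequality follows by symmetrizing the normal density and using $\cosh\ge1$. So the coarse step fails with probability at most $s^2/2+\delta/4+o(1)$.

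*Fine step.* Put $m_i=A^i\lceil\eta^2n\rceil$. After a coarse success, take disjoint blocks of unrevealed coordinates, in index order, of sizes $m_1,\dots,m_I$. Their total size is at most $\delta n$.

Apply Lemma 2 to the blocks in turn, with $\sigma$ the sum of everything revealed so far, and stop at the first success. If some attempt would start with $|\sigma|>\sqrt{m_i}$, or if all attempts fail, declare failure and reveal everything.

Let $\sigma_i$ be the coarse sum plus the full sums of blocks $1,\dots,i-1$. This is the value of $\sigma$ at attempt $i$, if that attempt is reached. By (R3), given the coarse output, $\mathbb E\sigma_i^2\le2m_{i-1}$ under $\gamma_n$. The fine step therefore fails with probability at most $2I/A+(1-c_0)^I\le\delta/2$.

Property 1 now holds with $c(\delta)=c_1\eta^2$. For property 3, take $\Delta(x)$ to be the sum of $\delta/4+o(1)$, the indicator that $x$ is atypical, and the probability of a fine failure given $x$.

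For property 2, let $\tilde x$ be $x$ with its $j$th coordinate set to zero. The fine step only enlarges the revealed set. So by (A.3),
$$\mathbb P(\text{success},\,j\notin r\mid x)\le2^{-n}\sum_{r\not\ni j}f(x_r)=\frac12\mathbb E_rf(\tilde x_r)\le\frac12.\qquad∎$$

### A.5 Proofs of Theorems 3 and 4

Put $n=\lfloor(K-1)/2\rfloor$. Assign the $2n$ variables of (2.2) to distinct clients other than the server. All remaining variables are independent standard normals, and all remaining clients are always observed.

The covariance matrices have eigenvalues $\kappa$, $3\kappa$ and $1$. Normalizing their diagonals multiplies them by a number in $[1,2]$, which puts them in $\mathcal C$. We work with the unscaled variables. Algorithm 1 is MAR by (R2).

*The likelihood ratio.* Suppose group $a$ is fully observed and group $b$ is observed on a nonempty set $r$. Put $u=|r|/n$ and $y=S_r/\sqrt n$. The pair $(z_a,y)$ has variances $\lambda$ and $u-(1-\lambda)u^2$, and covariance $\pm\lambda u/2$. The orthogonal part of the observation is independent of this pair, with the same law under $P_\pm$. The log-likelihood ratio is therefore
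$$\ell=\frac{z_a\,y}{1-u+3\lambda u/4},\qquad|\ell|\le\frac{4|z_a||y|}{3\lambda}.\tag{A.4}$$
It is zero if $r$ is empty, and the same formula holds with the groups exchanged. For complete data, (A.4) gives $\mathbb E_+\ell=2/3$ and $\mathbb E_+\ell^2=8/3$.

Fix $J$ and $\delta$. By property 1 of Lemma 3, at least $(1/2-2\delta)^in$ coordinates of a group remain after $i$ successes. Its revealed sum is at most $Je^{-c'n}$ in absolute value, where $c'=c'(\delta,J)>0$. Algorithm 1 always ends with one group fully revealed and the other in this state. So by (A.4), for large $n$,
$$\mathrm{KL}(P_+^e\|P_-^e)\le e^{-c'n/2}.\tag{A.5}$$

*The missing rates.* Consider the stages run on a single group with data $x$. Let $q_i(x)$ be the probability that the first failure occurs at stage $i$, and put
$$m(x)=2^{-J}+\sum_{i=1}^J2^{1-i}q_i(x).$$
By property 2 and induction, a group completes $i$ stages with a given coordinate unrevealed with probability at most $2^{-i}$, whatever its data. The two groups use independent randomization.

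A coordinate of $b$ can be missing in two ways. Either $a$ fails at some stage $i$, after $b$ has completed $i-1$ stages, or all stages succeed. Its missing probability given the data is thus at most $m(x^a)$. Likewise, that of a coordinate of $a$ is at most $m(x^b)$.

Let $S=\sum_jx_j$. For large $n$, the unrevealed sum at each stage differs from $S$ by at most one. Property 3 and (R3) give
$$q_i(x)\le\frac{(|S|+1)^2}{2(1/2-2\delta)^{i-1}n}+\Delta_i(x),\qquad\Delta_i\ge0,\quad\mathbb E_{\gamma_n}\Delta_i\le\delta.$$
Consequently,
$$m(x)\le\frac{JS^2}{2n}+2^{-J}+\Delta^*(x),\tag{A.6}$$
where $\Delta^*\ge0$ and
$$\mathbb E_{\gamma_n}\Delta^*\le\frac J2\{(1-4\delta)^{-J}-1\}+2\delta+o(1).$$

Under $P_\pm$, each group has density at most $\lambda^{-1/2}$ with respect to $\gamma_n$. So $\mathbb E_\pm\Delta^*$ can be made arbitrarily small by taking $\delta$ small and then $n$ large. Also, $S^2/(2n)$ has the law of $\kappa\xi^2$.

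*Theorem 3.* Take $J=\lceil\log_2(1/\kappa)\rceil$. By (A.6), each missing rate is at most
$$J\kappa+2^{-J}+\mathbb E_\pm\Delta^*\le\kappa\log_2(4/\kappa)+\mathbb E_\pm\Delta^*.$$
This is at most $\rho$ for small $\delta$ and large $n$. Together with (A.5), it proves the theorem.

*Theorem 4.* Take $J=\lceil\log_2(4/\rho)\rceil$ and add one step to Algorithm 1. If the fully revealed group has data $x$ with $m(x)>\rho$, reveal the other group too. The mechanism is still MAR. Each conditional missing probability is now at most $m\mathbb 1\{m\le\rho\}\le\rho$.

By (A.6), for small $\delta$ and large $n$, the extra step is used with probability at most
$$2\,\mathbb P(J\kappa\xi^2>\rho/2)+2\,\mathbb P_+(\Delta^*>\rho/4)\le3e^{-\rho/(4\kappa J)}.$$
By Cauchy–Schwarz, it contributes at most $\sqrt8\,e^{-\rho/(8\kappa J)}$ to the divergence. The other outcomes contribute at most $e^{-c'n/2}$. Since $\sqrt8<3$ and $J\le\log_2(8/\rho)$, the theorem follows. ∎

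### A.6 Proof of Theorem 5

We may take the margins to be standard normal. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $H^2\le\mathrm{KL}$.

*Lower bounds.* A direct calculation gives $H^2(P_+,P_-)=2-\sqrt3>1/4$. So no distribution has $\mathrm{KL}(P_\pm\|\cdot)\le1/16$ for both signs. A successful estimator therefore forces the two $N$-sample laws to be at total variation distance at least $1/3$. Pinsker's inequality gives $N\,\mathrm{KL}(P_+^e\|P_-^e)\ge2/9$. Theorems 3 and 4 now give the lower bounds in parts 2 and 3.

Part 1 uses the usual complete-data argument. Consider $I+(s/p)E$, where $E$ is symmetric with zero diagonal and other entries $\pm1$, and $s=C\sqrt\alpha\le1/2$. The Varshamov–Gilbert lemma gives $e^{cp^2}$ such matrices at mutual Frobenius distance at least $cs$. Their laws have mutual Hellinger distance above $2\sqrt\alpha$ and mutual divergence $O(\alpha)$. Fano's inequality, or the two-point bound when $p$ is bounded, gives $N\ge cp^2/\alpha$.

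*Hellinger separation.* Let $P_0$ be the truth, with matrix $\Omega_0$, and put $\mathcal K_\Omega=\mathrm{KL}(P_0\|P_\Omega)$. We show that
$$H^2(P_0^e,P_\Omega^e)\ge\Lambda^{-1}\min(1,\mathcal K_\Omega)\qquad\text{for all }\Omega\in\mathcal C,\tag{A.7}$$
with $\Lambda$ an absolute constant in part 1, and $\Lambda=e^{O(K)}$ in part 2. Let $\ell$ be the observed log-likelihood ratio of $P_0$ to $P_\Omega$. Then
$$\mathrm{KL}(P_0^e\|P_\Omega^e)=\mathbb E_0(\ell-1+e^{-\ell}),\qquad H^2=\mathbb E_0(1-e^{-\ell/2})^2.$$

For part 1 we argue in the manner of Wong and Shen (1995). Separating the cases $\ell\le1$ and $\ell>1$ shows that
$$\ell-1+e^{-\ell}\le C(1-e^{-\ell/2})^2+C\ell_+|1-e^{-\ell/2}|.$$
The function $x(\log_+x)^2$ is convex, so $\mathbb E_0\ell_+^2$ is at most its complete-data value. By (A.0) with $S=\Omega_0$, that value is at most
$$\mathcal K_\Omega^2+\frac12\sum_i(t_i-1)^2\le C(\mathcal K_\Omega+\mathcal K_\Omega^2).$$
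Theorem 1 and Cauchy–Schwarz now give $\mathcal K_\Omega/2\le CH^2+CH(\mathcal K_\Omega+\mathcal K_\Omega^2)^{1/2}$. This implies (A.7).

For part 2, put $d=\|\Omega-\Omega_0\|_F$, so that $\mathcal K_\Omega\le d^2/\kappa^2$. Some pair of clients carries a principal submatrix of $\Omega-\Omega_0$ with Frobenius norm at least $d/K$. Some pattern $r$ containing that pair has probability at least $q=(1-2\rho)2^{-K}$.

On that pattern, $\ell$ is a quadratic polynomial $\ell_r$ in $X_r$. Its variance under the unconditional law $P_0$ is at least $d^2/(2K^2L^2)$. Carbery and Wright (2001) show that any quadratic polynomial $f$ of a Gaussian vector satisfies
$$\mathbb P\{|f|\le\varepsilon(\mathbb Ef^2)^{1/2}\}\le C\sqrt\varepsilon.$$
Take $\varepsilon=cq^2$. With probability at least $q/2$, we have both $R=r$ and $|\ell_r|\ge cq^2d/(LK)$. This proves (A.7) with $\Lambda=C(LK/\kappa)^2q^{-5}$.

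*The estimator.* We use a standard net argument (Birgé, 1983). Equip $\mathcal C$ with the affine-invariant metric $\|\log(\Omega^{-1/2}\Omega'\Omega^{-1/2})\|_F$, which is at most $\|\Omega-\Omega'\|_F/\kappa$. Take a maximal $\varepsilon$-separated subset, with $\varepsilon=c\sqrt{\alpha/\Lambda}$. Maximize the observed likelihood over this net, which does not require knowing $e$.

Let $\Omega_1$ be a net point within $\varepsilon$ of $\Omega_0$. Write $f_0,f_1,f$ for the observed densities under $\Omega_0,\Omega_1,\Omega$. Put $\chi^2=\int(f_0-f_1)^2/f_1$. Data processing and the Gaussian formula for $\chi^2$ give $H(f_0,f_1)\le\chi\le C\varepsilon$.

If $\mathcal K_\Omega>\alpha$, then (A.7) and a small choice of $c$ give $H(f,f_1)\ge\frac45H(f,f_0)\ge4\chi$. By Cauchy–Schwarz,
$$\mathbb E_0\sqrt{f/f_1}\le1-\tfrac12H^2(f,f_1)+\chi H(f,f_1)\le1-\tfrac14H^2(f,f_1).$$
So the likelihood at $\Omega$ is at least that at $\Omega_1$ with probability at most $\exp\{-N\min(1,\mathcal K_\Omega)/(7\Lambda)\}$.

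For $\alpha\le u\le1$, whitening by $\Omega_0$ and comparing volumes shows that at most $(C\sqrt u/\varepsilon)^{p^2}$ net points have $\mathcal K_\Omega\le u$. The whole net has at most $\{CpL/(\kappa\varepsilon)\}^{p^2}$ points. Sum the probability bound over dyadic values of $u$, and then over the remaining points. The total is below $1/3$ once
$$N\ge C\Lambda p^2\Big\{\frac{\log(2\Lambda)}\alpha+\log\frac{pL\Lambda}\kappa\Big\}.$$
Substituting the two values of $\Lambda$ proves both upper bounds. ∎
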